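# Minimal spanning tree of equi-correlated normal population: the diameter, its phase transition, and the largest eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf C$ be the sample correlation matrix of $T$ observations from an $N$-dimensional normal population with equi-correlation coefficient $\rho\in[0,1)$, and let $T/N\to Q\in(0,\infty)$. Single-linkage clustering turns $\mathbf C$ into a minimal spanning tree, the asset tree of empirical finance. We prove that its diameter is $N^{\delta(\rho)+o(1)}$ in probability, for an explicit function $\delta$ that does not depend on $Q$. The exponent decreases strictly from $1/3$, stays bounded away from $0$, and has a phase transition at $\rho=2/3$. Consequently the statistic $\lambda_1(\mathbf C)/N$, which fixes the scale of the bulk eigenvalues, also fixes the exponent of the number of layers of the tree.

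## 1. Introduction

A large financial correlation matrix is usually summarized by its eigenvalues or by a hierarchical clustering of the assets. To read either summary, one must know what it looks like when the market has a common factor and no other structure. For the eigenvalues, Akama (2023) settled this with an equi-correlated normal population, and so justified the heuristic of Laloux et al. (2000). The same paper clusters S&P500 correlation matrices and finds blocks on a dominant background. We ask what the clustering produces from the background alone, and whether the largest eigenvalue again determines the answer.

We begin with notation. Let $\mathbf C=[C_{ij}]$ be the sample correlation matrix of an $N$-dimensional random sample of size $T$. Write $\lambda_1(\mathbf C)$ for its largest eigenvalue. The matrix $\mathbf\Sigma_\rho$ has unit diagonal and all other entries equal to $\rho$. The limiting regime is always $N,T\to\infty$, $T/N\to Q\in(0,\infty)$.

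The *minimal spanning tree* $\mathcal T(\mathbf C)$ is the spanning tree of $\{1,\dots,N\}$ of least total length for the distances $\sqrt{2(1-C_{ij})}$ (Mantegna 1999). Its edges are the merges of single-linkage clustering. Its *diameter* is the largest number of edges of a path in it.

For the eigenvalues, the following is known. See Akama & Tian (2024) for more general factor models.

**Proposition 1.1** (Akama & Husnaqilati 2022; Akama 2023). *Let the population be normal with correlation matrix $\mathbf\Sigma_\rho$, where $\rho\in[0,1)$ is fixed. Almost surely, $\lambda_1(\mathbf C)/N\to\rho$, and the empirical spectral distribution of $\mathbf C$ converges weakly to the Marčenko–Pastur distribution of index $Q$ and scale $1-\rho$.*

For the tree, the benchmark is the case of independent lengths.

**Proposition 1.2** (Addario-Berry, Broutin & Reed 2009). *If the edges of the complete graph on $N$ vertices have i.i.d. continuous lengths, the expected diameter of the minimal spanning tree is of order $N^{1/3}$.*

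Addario-Berry et al. (2017) obtained the scaling limit of that tree. Bhamidi & Sen (2024) found other exponents for i.i.d. lengths on heavy-tailed random graphs. Closer to our setting, Penrose (1996) determined the degree distribution for Poisson points in high dimension. Fan & Jiang (2019) studied the largest off-diagonal entry of $\mathbf C$, which is the first merge of the clustering. We know of no result on the diameter of $\mathcal T(\mathbf C)$, even for $\rho=0$.

The empirical findings are as follows. Onnela et al. (2003) observed that asset trees shrink during a crash, when correlations are high. In the simulations of Bonanno et al. (2003), uncorrelated returns give long chains, while a one-factor model with fitted, unequal loadings gives almost a star. One may therefore expect a common factor to destroy the long chains. With equal loadings it does not. It changes their exponent.

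Put $\tau=\sqrt{1+4\rho-2\rho^2}$ and

$$
\delta(\rho)=\begin{cases}\dfrac{3-\tau}{3\tau(3\tau-1)}&(0\le\rho\le 2/3),\\[3mm]\dfrac{\bigl(\tau-\sqrt{\tau^2-1}\bigr)^2}{\tau}&(2/3\le\rho\le1).\end{cases}\tag{1.1}
$$

**Theorem 1.3.** *Under the assumptions of Proposition 1.1,*

$$
\frac{\log\operatorname{diam}\mathcal T(\mathbf C)}{\log N}\ \xrightarrow{P}\ \delta(\rho).
$$

Onnela et al. arrange the tree in layers around a central vertex, for which they propose several definitions. The choice does not affect the exponent.

**Corollary 1.4.** *Under the same assumptions, choose a vertex by any rule, and let $\mathcal L$ be the largest distance from it in $\mathcal T(\mathbf C)$. Then*

$$
\frac{\log\mathcal L}{\log N}-\delta\!\left(\frac{\lambda_1(\mathbf C)}{N}\right)\ \xrightarrow{P}\ 0 .
$$

Section 2 compares the large entries of $\mathbf C$ with a model that has conditionally independent edges. Section 3 evaluates $\delta$ for stock market data, and Section 4 describes the phase transition. Theorem 1.3, Corollary 1.4 and the comparison theorem are proved in Sections 5, 6 and 7.

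## 2. From equi-correlated normal population to an additive model

Let $\bar\Phi$ be the standard normal upper tail, and put

$$
\kappa=\sqrt{\rho-\rho^2/2},\qquad u=\sqrt{2\log N}.
$$

Then $\tau^2=1+4\kappa^2$. We write *w.h.p.* if the probability of failure tends to $0$, and *w.o.p.* if it is eventually smaller than every negative power of $N$.

**Definition 2.1.** Let $\xi_i$ and $g_{ij}=g_{ji}$ $(i\ne j)$ be independent standard normal variables. The *level* of vertex $i$ is $y_i=\xi_i/u$. The *additive model* has edge weights

$$
W_{ij}=\kappa(y_i+y_j)+g_{ij}/u .
$$

The level represents the sampling error in the correlation of asset $i$ with the common factor.

**Theorem 2.2.** *Under the assumptions of Proposition 1.1, there are i.i.d. standard normal $\xi_i$ and a random increasing affine map sending each $C_{ij}$ $(i\ne j)$ to*

$$
\hat W_{ij}=\kappa(y_i+y_j)+\hat g_{ij}/u,
$$

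*with the following property. Let $t_{ij}=t_{ji}>0$ be functions of $\xi$, and let $B=1+\max_j\sum_{i\neq j}\bar\Phi(t_{ij})$. Then $(\xi,\hat W)$ can be coupled with an additive model having the same $\xi$ so that, w.h.p.,*

$$
\max_{i\ne j}\bigl|\max(\hat g_{ij},t_{ij})-\max(g_{ij},t_{ij})\bigr|\le(\log N)^5\sqrt{B/N}.
$$

This is a weighted, inhomogeneous version of the coupling of Bangachev & Bresler (2024) between spherical random geometric graphs and Erdős–Rényi graphs. We use their idea of correcting each latent vector one inner product at a time.

## 3. The exponent for financial correlation matrices

The middle column below is taken from Akama (2023, Table 1), which uses S&P500 returns for 2012–2021.

| Dataset | $\lambda_1(\mathbf C)/N$ | $\delta(\lambda_1(\mathbf C)/N)$ |
|---|---|---|
| Communication Services | .3571 | .101 |
| All 429 stocks | .3819 | .096 |
| Financials | .6086 | .070 |
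| Energy | .6872 | .066 |
| Utilities | .6897 | .065 |

At these correlations the exponent is less than a third of its value for uncorrelated assets. Energy and Utilities lie beyond the transition. Since $\delta$ is decreasing, a rise in the common correlation shortens the tree of a large market even when all assets remain exchangeable.

These values are asymptotic exponents. For a few hundred assets the factor $N^{o(1)}$ matters, and we claim no numerical fit to observed trees.

## 4. Phase transition of the diameter exponent

Define

$$
y_*=\frac{2\kappa}{\tau},\qquad h(y)=1-y^2,\qquad \beta(y)=-\frac{h(y)}2-\frac\tau2(y-y_*)^2 .
$$

Note that $h(y_*)=1/\tau^2$ and $\beta(1)<0$. If $\rho>0$, then $\beta'(y)=2\kappa-(\tau-1)y>0$ on $[-1,1]$.

**Proposition 4.1.** *We have*

$$
\delta(\rho)=\min_{|y|\le1}\Bigl\{\tau(y-y_*)^2+\frac{h(y)}3\Bigr\}=-\frac23\max_{|y|\le1}\{h(y)+3\beta(y)\}.\tag{4.1}
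$$

*The optimal $y$ lies in $[y_*,1]$, and equals $1$ exactly when $\rho\ge2/3$. The function $\delta$ decreases strictly from $\delta(0)=1/3$, through $\delta(2/3)=1/15$, to $\delta(1)=(5-2\sqrt6)/\sqrt3$. Its second derivative jumps at $2/3$.*

*Proof.* The function to be minimized equals

$$
\frac{3-\tau}{3\tau(3\tau-1)}+\Bigl(\tau-\frac13\Bigr)(y-y_1)^2,\qquad y_1=\frac{3\sqrt{\tau^2-1}}{3\tau-1}\ge y_* .
$$

We have $y_1\le1$ if and only if $\tau\le5/3$, that is, $\rho\le2/3$. Moreover, $y_1$ crosses $1$ with positive speed. Both expressions in (1.1) decrease in $\tau$, and $\tau$ increases in $\rho$. ∎

The proof of Theorem 1.3 explains (4.1). There are about $N^{h(y)}$ assets of level $y$. When a large cluster first forms, each asset of level $y\ge y_*$ carries a small cluster of normalized mass about $N^{\beta(y)}$. The diameter is the power $-2/3$ of the sum of the cubed masses. For $\rho<2/3$, polynomially many assets are needed to make up that sum. For $\rho>2/3$, the asset most correlated with the factor already gives its exponent.

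## 5. Proof of Theorem 1.3

As in Addario-Berry, Broutin & Reed (2009), we lower a threshold step by step and bound the paths that avoid the large components. Near the critical threshold, we contract subcritical clusters to obtain the multiplicative random graph of Aldous (1997). This use of "blobs" comes from Bhamidi et al. (2014). The random marks below are the ghost field of percolation theory (Aizenman & Barsky 1987).

Write $\delta=\delta(\rho)$ and fix a small $a>0$. Constants in $O(a)$ depend only on $\rho$. We assume $\rho>0$ until the last paragraph of this section. Paths are self-avoiding.

### 5.1. Threshold graphs

Let $G(\theta)$ and $\hat G(\theta)$ consist of the edges with $W_{ij}\ge\theta$ and $\hat W_{ij}\ge\theta$, respectively.

We condition on the levels. By binomial concentration and a diagonal argument, it suffices to treat sequences of level vectors such that $\max_i|y_i|\le1$ and

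$$
\#\{i:y_i\in I\}=N^{\sup_Ih+o(1)}\tag{5.1}
$$

for every interval $I\subset[-1,1]$ of positive length. Sums over vertices are then evaluated by maximizing exponents.

Let $\mathbf P(\theta)=[p_{ij}(\theta)]$ be the matrix of edge probabilities of $G(\theta)$, with zero diagonal. Uniformly for $0\le\theta-\kappa(y_i+y_j)\le4$,

$$
p_{ij}(\theta)=N^{-(\theta-\kappa(y_i+y_j))^2+o(1)},\qquad p_{ij}\le-\partial_\theta p_{ij}\le5u^2p_{ij}.\tag{5.2}
$$

Suppose $\theta\ge2\kappa y$. By (5.1) and the concavity of $h$, the restriction of $\mathbf P(\theta)$ to levels at most $y$ has Hilbert–Schmidt norm at most

$$
N^{\max_{-1\le y'\le y}\{h(y')-(\theta-2\kappa y')^2\}+o(1)}.\tag{5.3}
$$

We often use *path counting*: the expected number of $k$-edge paths from $i$ to $j$ is at most $(\mathbf P^k)_{ij}$. The expected total number is thus at most $N\|\mathbf P\|^k$, where $\|\cdot\|$ is the spectral norm.

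We apply Theorem 2.2 in two ways.

**(A)** Take $t_{ij}=u(\tau-2a_0-\kappa(y_i+y_j))$, where $a_0=a_0(\rho)>0$ is small. Then

$$
B\le 1+N^{1-(\tau-2a_0-\kappa)^2/(1+\kappa^2)+o(1)}.
$$

The Cauchy–Schwarz inequality gives $\kappa+\sqrt{2(1+\kappa^2)/3}\le\tau$. Hence $(\tau-\kappa)^2/(1+\kappa^2)\ge2/3>2\delta$. So, with $\Delta=N^{-\delta}$, w.h.p.

$$
G(\theta+\Delta)\subset\hat G(\theta)\subset G(\theta-\Delta)\tag{5.4}
$$

for all $\theta\ge\tau-a_0$. We take $a<a_0/4$.

**(B)** Take $t_{ij}=u/10$ and $\Delta=N^{-1/300}$. Then w.h.p. (5.4) holds for every $\theta$ on the pairs with $\theta-\kappa(y_i+y_j)\ge1/5$. Also $\hat W_{ij}\ge W_{ij}-\Delta$ whenever $g_{ij}\ge u/5$.

For $t>t'$, call $(t,t')$ *$(M,L)$-good* if there are at most $M$ components of $\hat G(t)$ whose union meets every path of $\hat G(t')$ with more than $L$ vertices. This is a property of $\hat W$ alone, so different pairs may be treated with different couplings.

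**Lemma 5.1.** *Let $t_0>\dots>t_l$. Suppose that every path of $\hat G(t_0)$ has at most $L$ vertices, that each $(t_k,t_{k+1})$ is $(M,L)$-good, and that $\hat G(t_l)$ is connected. Then $\operatorname{diam}\mathcal T(\mathbf C)\le(2lM+1)L$.*

*Proof.* By Kruskal's algorithm, each component of $\hat G(t)$ spans a subtree of $\mathcal T(\mathbf C)$ whose edges belong to $\hat G(t)$. It therefore meets a tree path in a subpath. So a tree path splits into at most $2lM+1$ pieces, each contained in or disjoint from every selected component.

For a given piece, take the least $k$ such that the piece lies in one component of $\hat G(t_k)$. It is a path of $\hat G(t_k)$. If $k>0$, it avoids the components selected at $t_{k-1}$. In either case it has at most $L$ vertices. ∎

### 5.2. Blobs

For $\theta$ near $\tau$, both the spectral and the Hilbert–Schmidt norm of $\mathbf P(\theta)$ equal $N^{1-\theta^2/\tau^2+o(1)}$. The upper bound is (5.3). For the lower bound, test on the vertices of level near $2\kappa\theta/\tau^2$.

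Define $\theta_+>\theta_\circ$ by $\|\mathbf P(\theta_+)\|=1/2$ and $\|\mathbf P(\theta_\circ)\|=2$. Both tend to $\tau$. Put $z_i=y_i-y_*$. For $\theta\in[\theta_\circ,\theta_+]$, (5.2) becomes

$$
p_{ij}=N^{-h(y_i)/2-h(y_j)/2-J(z_i,z_j)+o(1)},\qquad J(z,z')=\frac{z^2+z'^2}2+\kappa^2(z+z')^2.\tag{5.5}
$$

**Lemma 5.2.** *Uniformly over nonnegative unit vectors $\psi$ with $\psi\le2\mathbf P(\theta_\circ)\psi$, we have $\psi_i\le N^{\beta(y_i)+o(1)}$ for all $i$.*

*Proof.* By Cauchy–Schwarz, $\psi_i\le N^{-h(y_i)/2-cz_i^2/2+o(1)}$ holds with $c=0$. Suppose it holds for some $c\ge0$. Insert it in $\psi\le2\mathbf P(\theta_\circ)\psi$ and minimize $J(z_i,z')+cz'^2/2$ over $z'$. This gives the same bound with

$$
1+2\kappa^2-\frac{4\kappa^4}{1+2\kappa^2+c}
$$

in place of $c$. The iterates increase to the fixed point $\tau$. ∎

At the fixed point, the minimization reads

$$
J(z,z')+\frac\tau2z'^2=\frac\tau2z^2\qquad\text{for } z'=-\frac{\tau-1}{\tau+1}\,z.\tag{5.6}
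$$

Write $\psi(S)=\sum_{i\in S}\psi_i$. Since $h(y)+2\beta(y)=-\tau(y-y_*)^2$, we can let $w_N\to0$ so slowly that

$$
V=\{i:|z_i|\le w_N\}
$$

carries at least half of $\sum_i\psi_i^2$ for every $\psi$ in Lemma 5.2, and $n:=|V|=N^{1/\tau^2+o(1)}$. On $V$ we have $\psi_i\le n^{-1/2}N^{o(1)}$. Hence $\psi(V)\ge n^{1/2}N^{o(1)}$.

Let $q=\frac12\min_{i\ne j\in V}p_{ij}(\theta_+)$. Then $qn=N^{o(1)}$ and $q(n-1)\le1/4$. On an enlarged probability space we can write, simultaneously for all $\theta\le\theta_+$,

$$
G(\theta)=G'(\theta)\cup R .
$$

Here $R$ is an Erdős–Rényi graph on $V$ with edge probability $1-e^{-q}$. The monotone family $G'$ is independent of $R$ and has independent edges. Its probabilities are given by $1-p'_{ij}=e^q(1-p_{ij})$ inside $V$ and by $p'_{ij}=p_{ij}$ elsewhere. Thus $p_{ij}/2\le p'_{ij}\le p_{ij}$.

Choose $\gamma=N^{o(1)}$ in $(0,1/2)$ so that $q\psi(V)^2\ge16\gamma$ for every $\psi$ in Lemma 5.2. Define $\theta_-\in(\theta_\circ,\theta_+)$ by $\|\mathbf P'(\theta_-)\|=1-\gamma$. From now on, $\psi$ is the unit Perron vector of $\mathbf P'(\theta_-)$. Lemma 5.2 applies to it, and

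$$
\psi_i\ge q(\psi(V)-\psi_i)\ge\sqrt q\,N^{o(1)}\qquad(i\in V).\tag{5.7}
$$

A *blob* at $\theta$ is a component of $G'(\theta)$. The *mass* of a vertex set $b$ is $m_b=\sqrt q\,|b\cap V|$. Summing over blobs, put

$$
\nu(\theta)=\sum_bm_b^2,\qquad\bar\nu(\theta)=\operatorname E\nu(\theta).
$$

Finally, let

$$
\varphi(r)=\max_{y_*\le y\le1}\{-\tau(y-y_*)^2+\min(r+\beta(y),0)\},\qquad r_1=\frac1{2\tau^2}.
$$

The function $\varphi$ is nondecreasing, and it is concave because $\beta$ is. It is negative for $r<r_1$ and zero for $r\ge r_1$. Hence it is strictly increasing up to $r_1$. By (4.1), $\varphi(\delta/2)=-\delta$.

**Lemma 5.3.** *The following hold uniformly for $\theta\in[\theta_-,\theta_+]$.*

1. *W.h.p., every path of $G'(\theta_-)$ has at most $N^{o(1)}$ vertices, and $\sum_bm_b^2\min(N^rm_b,1)=N^{\varphi(r)+o(1)}$ for all such $\theta$ and all real $r$.*
2. *$\operatorname{Var}\nu(\theta)\le N^{-2\delta+o(1)}$.*
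3. *$\bar\nu$ has Lipschitz constant at most $N^{o(1)}$, with $\bar\nu(\theta_+)\le2/3$ and $\bar\nu(\theta_-)\ge4$.*

*Proof.* (1) The first assertion follows by path counting.

*Upper bound.* Explore the component $S$ of $i$ in the restriction of $G'(\theta_-)$ to $\{j:\psi_j\le\psi_i\}$. Let $Y_v$ be the $\psi$-weight of the new vertices found from $v$, and put $\lambda=\gamma/(2\psi_i)$. Given the past,

$$
\operatorname Ee^{\lambda Y_v}\le\exp\{\lambda(1+\gamma/2)(1-\gamma)\psi_v\}\le\exp\{\lambda(1-\gamma/2)\psi_v\}.
$$

The resulting supermartingale ends at $\exp\{\lambda(\gamma\psi(S)/2-\psi_i)\}$. Thus

$$
\operatorname P(\psi(S)>t\psi_i)\le2e^{-\gamma^2t/4}.
$$

By (5.7) and Lemma 5.2, w.o.p. every blob at every $\theta$ contains a vertex $i$ with

$$
m_b\le N^{o(1)}\psi_i\le N^{\beta(y_i)+o(1)}.\tag{5.8}
$$

Summing over $i$ gives the upper bound. Levels below $y_*$ do not raise the maximum, since $\beta$ is increasing.

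*Lower bound.* Fix $y=y_*+z\in(y_*,1)$ and a large integer $l$. For $0\le k\le l$, put

$$
y^{(k)}=y_*+\Bigl(-\frac{\tau-1}{\tau+1}\Bigr)^kz .
$$

Choose disjoint sets $L_k$, outside $V$, of $N^{h(y^{(k)})+o(1)}$ vertices of level $y^{(k)}+o(1)$. Let $L_{l+1}=V$. Given a nonempty $S_0\subset L_0$, let $S_{k+1}$ be the set of $G'(\theta_+)$-neighbours of $S_k$ in $L_{k+1}$.

Given $S_k$, the size of $S_{k+1}$ is a sum of independent indicators. Its mean is at least $\frac12|L_{k+1}|\min(1,p|S_k|)$, where $p$ is the least edge probability between the two layers. For $k<l$, (5.5) and (5.6) give

$$
p|L_{k+1}|=N^{\beta(y^{(k)})-\beta(y^{(k+1)})+o(1)}.
$$

For $k\geq1$ we have $|y^{(k)}-y_*|<z$. This implies

$$
\beta(y^{(k)})<\beta(y),\qquad (h+\beta)(y^{(k)})\ge(h+\beta)(y).
$$

So $|S_0|N^{\beta(y)-\beta(y^{(k)})}$ is at least a positive power of $N$ and at most $|L_k|N^{o(1)}$. Chernoff's bound now gives inductively, w.o.p.,

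$$
|S_k|\ge|S_0|N^{\beta(y)-\beta(y^{(k)})+o(1)}.
$$

The last step changes the exponent by $O(|y^{(l)}-y_*|)$. Thus, for any $\epsilon>0$ and large $l$, the set $S_{l+1}$ has mass at least $|S_0|N^{\beta(y)-\epsilon}$.

Apply this to all singletons and to $S_0=L_0$. Each blob meeting $L_0$ has mass at least $N^{\beta(y)-\epsilon}$. Together these blobs have mass at least $N^{h(y)+\beta(y)-\epsilon+o(1)}$. A fine finite grid of values of $y$ gives the lower bound.

(2) Write $i\leftrightarrow j$ if $i$ and $j$ lie in one blob. Conditioning on the blob of $i$ shows that

$$
\operatorname P(i\leftrightarrow j,\ k\leftrightarrow l,\ i\not\leftrightarrow k)\le\operatorname P(i\leftrightarrow j)\operatorname P(k\leftrightarrow l).
$$

Hence $\operatorname{Var}\nu\le\operatorname E\sum_bm_b^4\le\operatorname E(\sum_bm_b^3)^{4/3}$. By (5.8) and (4.1), $\sum_b m_b^3\le N^{-3\delta/2+o(1)}$ w.o.p.

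(3) For $\theta'<\theta$, count the paths present at $\theta'$ but not at $\theta$. With (5.2), this gives

$$
\bar\nu(\theta')-\bar\nu(\theta)\le qn\,\bigl\|(\mathbf I-\mathbf P'(\theta'))^{-1}-(\mathbf I-\mathbf P'(\theta))^{-1}\bigr\|\le N^{o(1)}(\theta-\theta').
$$

Path counting also gives $\bar\nu(\theta_+)\le2qn\le2/3$.

At $\theta_-$, let $\Pi_{ij}=\operatorname P(i\leftrightarrow j)$. This matrix is positive semidefinite and entrywise at most $(\mathbf I-\mathbf P')^{-1}$. So $\psi^\top\Pi\psi\le1/\gamma$.

Explore the blob $b(i)$ of $i$. The conditional mean of the new weight found from $v$ is at least $(1-\gamma)\psi_v-\sum_{j\in b(i)}p'_{vj}\psi_j$. Therefore

$$
\gamma\operatorname E\psi(b(i))\ge\psi_i-\operatorname E\sum_{v,j\in b(i)}p'_{vj}\psi_j .
$$

Sum this over $i\in V$. By (5.8), the subtracted terms total at most

$$
n^{1/2}N^{2\beta(1)+o(1)}\sum_{v,j}p'_{vj}\Pi_{vj}+o(1).
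$$

Since $\operatorname{Tr}\mathbf P'=0$, the last sum is at most $\operatorname{Tr}\bigl(\mathbf P'^2(\mathbf I-\mathbf P')^{-1}\bigr)\le\|\mathbf P'\|_{\rm HS}^2/\gamma=N^{o(1)}$. As $\beta(1)<0$, we obtain $\mathbf 1_V^\top\Pi\psi\ge\psi(V)/(2\gamma)$. By Cauchy–Schwarz,

$$
\bar\nu(\theta_-)=q\,\mathbf 1_V^\top\Pi\mathbf 1_V\ge\frac{q\psi(V)^2}{4\gamma}\ge4 .\qquad∎
$$

### 5.3. Removal of a few components

Condition on a family $G'$ satisfying Lemma 5.3(1), and fix $\theta\in[\theta_-,\theta_+]$. The graph $R$ joins blobs $b,b'$ independently with probability $1-e^{-m_bm_{b'}}$. Write $\nu=\nu(\theta)$ and

$$
F(s)=\sum_bm_b(1-e^{-sm_b}),\qquad\Theta(s)=\nu-\frac{F(s)}s,\qquad\Gamma(s)=s\Theta'(s)=\frac{F(s)}s-F'(s).
$$

The function $\Theta$ is increasing and concave, with $\Theta(0)=0$. Up to absolute constants,

$$
\Theta(s)\asymp\sum_bm_b^2\min(sm_b,1),\qquad\Gamma(s)\asymp\sum_bm_b^2\min\bigl(sm_b,(sm_b)^{-1}\bigr).
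$$

Let $s>0$ be the solution of $s=F(s)+N^{2a}/s$, and put

$$
\eta=N^{2a}/s,\qquad\Lambda=1-F'(s)=\Gamma(s)+\eta/s .
$$

Then $\Theta(s)=\nu-1+\eta/s$, and $s\le N^a+\sum_bm_b\le N^{r_1+o(1)}$.

By Lemma 5.3(1) and the concavity of $\varphi$, for each fixed $a'>0$ there is $c'>0$ with

$$
\Theta(sN^{-a'})\le N^{-c'}\Theta(s).\tag{5.9}
$$

Splitting the blobs at $sm_b=N^{a'}$ gives $\Theta(s)=O\bigl(N^{a'}\Gamma(s)+\Theta(sN^{-a'})\bigr)$. Since $a'$ is arbitrary,

$$
\Gamma(s)=N^{o(1)}\Theta(s).\tag{5.10}
$$

We record some consequences. If $s\le N^{(\delta+a)/2}$, then $\eta/s\ge N^{-\delta+a}$. Otherwise $\Gamma(s)\ge N^{\varphi((\delta+a)/2)+o(1)}$. So, for a constant $c\in(0,a)$,

$$
\Lambda\ge\max\{N^{-\delta+2c},\ N^{o(1)}(\nu-1)\}.\tag{5.11}
$$

If $\nu\ge1$, then $s^2\Theta(s)\ge N^{2a}$. If $\nu\ge3/2$, then $\Theta(s)\ge1/2$. Hence

$$
\nu\ge1\ \Rightarrow\ s\ge N^{\delta/2},\qquad\nu\ge3/2\ \Rightarrow\ s\ge N^{r_1+o(1)}.\tag{5.12}
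$$

Mark each blob independently with probability $1-e^{-\eta m_b}$. Let $H$ be the union of the components of $G(\theta)$ that contain a marked blob and have mass at least $sN^{-4a}$.

**Lemma 5.4.** *With probability at least $1-N^{-a/2}$, the set $H$ consists of at most $N^{5a}$ components, and*

$$
\sum_{b\not\subset H}m_b^2\le1-\Lambda/4 .
$$

*In particular, $H$ is then nonempty if $\nu\ge1$.*

*Proof.* Let $S_\eta$ be the set of blobs in marked components of any mass. We use the construction of Sellke (1983). Take i.i.d. standard exponential variables $E_b$, and put $\hat F(r)=\sum_bm_b1_{E_b\le rm_b}$. Explore from the marked blobs one generation at a time. By lack of memory, $S_\eta$ has the law of $\{b:E_b\le\hat sm_b\}$, where $\hat s$ is the least solution of $\hat s=\eta+\hat F(\hat s)$.

*Step 1: $\hat s$ is not much smaller than $s$.* Let $\alpha\in(0,1/2)$ be a small absolute constant, and let $\lambda=sN^{-a}$. For $r\le(1-\alpha)s$, concavity gives $\Theta(r)\le\Theta(s)-\alpha\Gamma(s)$. By (5.9) and (5.10), $\Theta(\lambda)\le\alpha\Gamma(s)$. Using $xx'\ge x+x'-1$ on $[0,1]^2$, we get

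$$
\begin{aligned}
-\log\operatorname Ee^{-\lambda\hat F(r)}&\ge\sum_b(1-e^{-rm_b})(1-e^{-\lambda m_b})\ge\lambda r\,(\nu-\Theta(r)-\Theta(\lambda))\\
&\ge\lambda r(1-\eta/s)\ge\lambda(r-(1-\alpha)\eta).
\end{aligned}
$$

Since $\lambda\eta=N^a$, it follows that

$$
\operatorname P\bigl(\hat F(r)\le r-\eta+\alpha\eta/2\bigr)\le e^{-\alpha N^a/2}.
$$

A union bound over a grid of mesh $\alpha\eta/2$ shows that $\hat s>(1-\alpha)s$ w.o.p.

*Step 2: the unmarked components.* On that event,

$$
\sum_{b\notin S_\eta}m_b^2\le Y:=\sum_bm_b^21_{E_b>(1-\alpha)sm_b}.
$$

For small $\alpha$,

$$
\operatorname EY=F'((1-\alpha)s)\le F'(s)+O(\alpha\Gamma(s))\le1-3\Lambda/4 .
$$

Moreover,

$$
\operatorname{Var}Y\le\sum_b sm_b^5e^{-sm_b/2}=O(\Gamma(s)/s^2)=O(N^{-2a}\Lambda^2).
$$

Hence $Y\le1-\Lambda/2$ with probability $1-O(N^{-2a})$.

*Step 3: the small marked components.* For any marking intensity $\eta'$, let $s'$ solve $s'=F(s')+\eta'$. Let $\mu$ be the expected mass of $S_{\eta'}$. Conditioning on the graph without $b$ and using Jensen's inequality gives

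$$
\operatorname P(b\in S_{\eta'})\le1-e^{-(\eta'+\mu)m_b}.
$$

Thus $\mu\le F(\eta'+\mu)$, so $\eta'+\mu\le s'$. Consequently,

$$
\operatorname E\sum_{b\in S_{\eta'}}m_b^2\le\nu-F'(s')\le2\Theta(s').
$$

Take $\eta'=N^{2a}\eta$, so that $1/\eta'=sN^{-4a}$. If $s'\le N^as$, then $\Theta(s')\le N^a\Theta(s)$. Otherwise $\Theta(s')=\nu-1+\eta'/s'\le\Theta(s)+N^a\eta/s$. In both cases $\Theta(s')\le N^{a+o(1)}\Lambda$.

A component of mass $m<1/\eta'$ is marked at intensity $\eta$ with probability at most $2N^{-2a}(1-e^{-\eta'm})$. So the blobs of $S_\eta$ outside $H$ have expected sum of squared masses at most $N^{-a+o(1)}\Lambda$. This sum is at most $\Lambda/4$ with probability $1-N^{-a+o(1)}$.

Finally, $S_\eta$ has expected mass at most $s$. So the expected number of components in $H$ is at most $N^{4a}$, and Markov's inequality completes the proof. ∎

### 5.4. Thresholds near the critical one

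We use coupling (A). Put $\varepsilon=N^{-\delta+c}$, and define $\theta_v$ by $\bar\nu(\theta_v)=v$. By Lemma 5.3 and Chebyshev's inequality, w.h.p.

$$
|\nu(\theta_v)-v|\le\varepsilon,\qquad|\nu(\theta_v-2\Delta)-v|\le\varepsilon\tag{5.13}
$$

simultaneously for any prescribed $N^{o(1)}$ values of $v\in[3/4,3]$.

**The lower bound.** Take $v=1+2\varepsilon$. By Lemma 5.4 and (5.12), w.h.p. $G(\theta_v)$ has a component of mass at least $N^{\delta/2-4a}$. This component contains at least $N^{\delta-8a}/q$ ordered pairs of vertices of $V$.

Let $l=\lfloor N^{\delta-9a}\rfloor$. Consider the pairs in $V$ joined in $G(\theta_v-2\Delta)$ by a path with at most $l$ edges of $R$. Given $G'$, their expected number is at most

$$
q^{-1}\sum_{k=0}^l\nu(\theta_v-2\Delta)^{k+1}=O(l/q).
$$

So w.h.p. some pair in the component is joined by no such path. By (5.4), this pair is connected in $\hat G(\theta_v-\Delta)$. Its tree path therefore lies in $G(\theta_v-2\Delta)$. We conclude that, w.h.p.,

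$$
\operatorname{diam}\mathcal T(\mathbf C)\ge N^{\delta-9a}.\tag{5.14}
$$

**Good pairs.** Choose $\omega=N^{o(1)}$, tending to $0$, such that (5.11) gives $\Lambda\ge\sqrt\omega\,(\nu-1)$. Set

$$
v_0=1-2\varepsilon,\qquad v_{k+1}=\min\{3,\ v_k+\max(\varepsilon,\omega(v_k-1))\},\qquad t_k=\theta_{v_k}-\Delta .
$$

The value $3$ is reached in $N^{o(1)}$ steps. So w.h.p. (5.13) and Lemma 5.4 hold at every step.

Fix $k$, and let $H$ and $\Lambda$ correspond to $\theta_{v_k}$. Put $\theta'=\theta_{v_{k+1}}-2\Delta$. By (5.11) and (5.13), $\nu(\theta')-\nu(\theta_{v_k})=o(\Lambda)$. Hence the number of ordered pairs in $V\setminus H$ that are connected in $G'(\theta')$ is at most

$$
\frac{1-\Lambda/4+o(\Lambda)}q\le\frac{1-\varepsilon}q .
$$

Condition on $G'$ and $H$. The marks and the $R$-edges outside $H$ are then conditioned only on forming no large marked component. This is a decreasing event. By Harris' inequality, any $l$ given $R$-edges outside $H$ are all present with probability at most $q^l$.

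Consecutive $R$-edges of a path are linked in $G'(\theta')$. So the probability that a path of $G(\theta')$ avoids $H$ and uses $l$ edges of $R$ is at most $N^2(1-\varepsilon)^{l-1}$. This is negligible for $l=\lceil N^\delta\rceil$. Between $R$-edges, a path has at most $N^{o(1)}$ vertices.

By (5.4), w.h.p. every $(t_k,t_{k+1})$ is therefore $(N^{5a},N^{\delta+a})$-good. The same count with $H=\emptyset$ shows that the paths of $\hat G(t_0)$ have at most $N^{\delta+a}$ vertices.

We need two more facts. Lemma 5.4 and (5.12) at $v=2$ show that, w.h.p.,

$$
\text{some component of }G(\theta_2)\text{ contains at least }nN^{-5a}\text{ vertices of }V.\tag{5.15}
$$

Also, $\theta_2-\theta_3\ge N^{o(1)}$ by Lemma 5.3(3).

### 5.5. The remaining thresholds

The next lemma uses the susceptibility argument of Aizenman & Newman (1984).

**Lemma 5.5.** *Let $D$ be a fixed positive power of $N$. Let $G\subset G^+$ be random graphs on a disjoint union $U=U_0\cup U_1$ of at most $N$ vertices, with different pairs independent. Suppose that their probability matrices satisfy*

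$$
\|\mathbf P\|\le D,\qquad\|\mathbf P_{U_0U_0}\|\le1/2,\qquad\|\mathbf P^+-\mathbf P\|\le D^{-5}.
$$

*Mark the vertices of $U_1$ independently of each other and of the graphs, each with probability at least $1/D$. Then w.o.p. every path of $G^+$ that avoids the marked components of $G$ has at most $D^4$ vertices.*

*Proof.* Let $S$ be the union of the marked components. Given $S$, the pairs in $U\setminus S$ keep their original law. Let $\Pi$ be their matrix of conditional connection probabilities in $G$.

The probability that some unmarked component has more than $D^2$ vertices of $U_1$ is at most $Ne^{-D}$. So w.o.p. its conditional probability given $S$ is at most $1/N$. Then the row sums give $\|\Pi_{U_1U_1}\|\le D^2+1$. Split a path at its first and last vertices in $U_1$, and count the outer parts. This yields

$$
\|\Pi\|\le2+(4D^2+1)(D^2+1)\le5D^4 .
$$

By the inequality of van den Berg & Kesten (1985), the probability of several edge-disjoint connections is at most the product of their probabilities. Hence a path outside $S$ with $k$ edges of $G^+\setminus G$ exists with conditional probability at most

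$$
N\|\Pi\|^{k+1}D^{-5k}.
$$

This is negligible for $k=\lceil\log N\rceil$. By path counting, w.o.p. the paths of $G$ inside $U_0$ have at most $D$ vertices. So the paths in question have at most $k(D^2+1)(D+1)\le D^4$ vertices. ∎

For $y\le y_*$, define

$$
\zeta(y)=\kappa y+\kappa\bar y+\sqrt{1-\bar y^2},\qquad\bar y=\max\Bigl(y,\frac\kappa{\sqrt{1+\kappa^2}}\Bigr).
$$

This function is strictly increasing and $2$-Lipschitz, with $\zeta(y_*)=\tau$. It satisfies $\zeta(y)-2\kappa y\ge1/\tau$, and

$$
\zeta(y)\ge2\kappa y+\sqrt{1-y^2}\qquad(-1\le y\le y_*).\tag{5.16}
$$

The right side of (5.16) is at most $\tau$ for every $y\in[-1,1]$.

We proceed in stages $y=y_*,\,y_*-a,\,y_*-2a,\dots$. Stage $y$ lowers the threshold from $\zeta(y)$ to $\zeta(y-a)$, except that the first stage starts from $\theta_3-\Delta$. For each stage we construct a set $U$ of vertices of level at most $y+O(a)$, and put

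$$
U_1=\{i\in U:y_i\ge y-2a\},\qquad U_0=U\setminus U_1 .
$$

We also construct independent marks on $U_1$, each of probability at least $N^{-O(a)}$. The marked vertices and all vertices outside $U$ will lie in one component of $\hat G$ at the start of the stage.

*The first stage.* Use coupling (A). Fix a vertex, and condition on its component $K$ in $G(\theta_2)$. Suppose $|K\cap V|\ge nN^{-5a}$. The pairs outside $K$ keep their law. Mark $i\notin K$ if it has an edge to $K$ in $G(\theta_3)$.

By (5.2), the expected number of such edges at $i$ is at least

$$
N^{-5a+1/\tau^2-(1/\tau-\kappa z_i)^2+o(1)}.
$$

For $z_i\ge-2a$, this is at least $N^{-O(a)}$. For $z_i\ge Aa$, with a suitable $A=A(\rho)$, it is at least $N^a$, so all these vertices are marked w.o.p. Take $U=\{i\notin K:z_i<Aa\}$. The estimates of this stage hold w.o.p., so we may take a union bound over the initial vertex and then use (5.15).

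*The later stages.* Use coupling (B). Put

$$
y'=\overline{y+a},\qquad K=\{j:y_j\ge y'\},\qquad c_1=\zeta(y+a)-\zeta(y)>0 .
$$

Call a pair *strong* if $g_{ij}/u\ge\sqrt{1-y'^2}-c_1/2$. The probability of this event times $|K|$ is at least a positive power of $N$. So w.h.p. the strong pairs connect $K$ and join every other vertex to $K$. A strong pair with $j\in K$ and $y_i\ge y+a$ is an edge of $\hat G(\zeta(y))$. Hence all vertices of level at least $y+a$ lie in one component.

Take $U=\{i:y_i<y+a\}$. Mark $i\in U_1$ if $g_{ij}/u\ge\sqrt{1-y'^2}+3a$ for some $j\in K$. This has probability at least $N^{-O(a)}$, and such a pair is an edge of $\hat G(\zeta(y))$. Once $y+a\le-1$, the graph $\hat G(\zeta(y))$ is connected and we stop.

*Application of Lemma 5.5.* By (5.3) and (5.16), throughout a stage the matrix $\mathbf P(\theta)$ has norm $o(1)$ on $U_0$ and at most $N^{O(a)}$ on $U$. The inclusions (5.4) hold on $U$, because there $\theta-\kappa(y_i+y_j)\ge1/\tau-O(a)>1/5$.

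Choose $D=N^{O(a)}$ large enough to bound these norms and the inverse marking probabilities. For small $a$, we have $\Delta\le D^{-7}$ and $D^4\le N^\delta$. Divide the stage into steps $(t,t')$ of length at most $D^{-7}$. By (5.2), Lemma 5.5 applies to the restrictions of $G(t+\Delta)\subset G(t'-\Delta)$ to $U$. So w.h.p. every step is $(1,D^4)$-good.

Together with Section 5.4, we have $N^{O(a)}$ steps in all. Lemma 5.1 gives $\operatorname{diam}\mathcal T(\mathbf C)\le N^{\delta+O(a)}$ w.h.p. Since $a$ is arbitrarily small, this and (5.14) prove the theorem for $\rho>0$.

For $\rho=0$, three points change. In coupling (A), the error is $N^{-1/2+O(a_0)}\le N^{-1/3}$. In Lemma 5.3(1), $\varphi(r)=\min(r-1/2,0)$, and the lower bound holds because each vertex of $V$ lies in a blob of mass at least $\sqrt q$. In Section 5.5, only the first stage is needed, with $U_0=\emptyset$ and $U_1$ the complement of $K$. It runs down to the threshold $1-a$, where $\hat G$ is connected w.h.p. ∎

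## 6. Proof of Corollary 1.4

For every choice of the vertex,

$$
\tfrac12\operatorname{diam}\mathcal T(\mathbf C)\le\mathcal L\le\operatorname{diam}\mathcal T(\mathbf C).
$$

So $\log\mathcal L/\log N\to\delta(\rho)$ in probability, by Theorem 1.3. Since $\delta$ is continuous on $[0,1]$, Proposition 1.1 gives $\delta(\lambda_1(\mathbf C)/N)\to\delta(\rho)$. ∎

## 7. Proof of Theorem 2.2

### 7.1. Expansion of the sample correlations

Put $d=T-2$ and $\epsilon=\sqrt{\log N/d}$. We may assume zero means and unit variances. The centered rows of the data matrix are then $\sqrt\rho\,\boldsymbol f+\sqrt{1-\rho}\,\boldsymbol e_i$, where $\boldsymbol f$ and the $\boldsymbol e_i$ are independent standard normal vectors in $\mathbb R^{d+1}$.

Take $\boldsymbol f/\|\boldsymbol f\|$ as the first basis vector. The $i$-th row is proportional to

$$
(\mu+a_i,\ \chi_i\boldsymbol v_i),\qquad\mu=\sqrt{\rho/(1-\rho)}\,\|\boldsymbol f\|.
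$$

Here $a_i$ is standard normal, $\chi_i^2$ is chi-squared with $d$ degrees of freedom, and $\boldsymbol v_i$ is uniform on the unit sphere of $\mathbb R^d$. These variables and $\mu$ are independent.

Let $a_i'$ be the standard normal quantile transform of $\chi_i$. By Cramér's moderate deviation theorem, the tails of the standardized $\chi_i^2$ at $x=O(\sqrt{\log N})$ are normal up to a factor $1+O((1+|x|^3)/\sqrt d)$. Hence, w.h.p. and uniformly in $i$,

$$
\chi_i/\sqrt d=1+a_i'/\sqrt{2d}+O(\epsilon^2).
$$

In this section, define $c,s\ge0$ by $c^2+s^2=1$ and $c/s=\mu/\sqrt d$. Then $c=\sqrt\rho+O(\epsilon)$ w.h.p. The variables

$$
\xi_i=\frac{sa_i-ca_i'/\sqrt2}{\sqrt{1-c^2/2}}
$$

are i.i.d. standard normal and independent of the $\boldsymbol v_i$.

The $i$-th row is proportional to $(c+b_i,\ s\boldsymbol v_i)$, where $b_i=\sqrt{(1-c^2/2)/d}\;\xi_i+O(\epsilon^2)$. After normalization it becomes

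$$
\bigl(c+s^2b_i+O(\epsilon^2),\ s(1+O(\epsilon))\boldsymbol v_i\bigr).
$$

W.h.p. $\langle\boldsymbol v_i,\boldsymbol v_j\rangle=O(\epsilon)$ for all $i\neq j$. Therefore

$$
C_{ij}=c^2+cs^2(b_i+b_j)+s^2\langle\boldsymbol v_i,\boldsymbol v_j\rangle+O(\epsilon^2).
$$

Set $\hat W_{ij}=\sqrt d\,(C_{ij}-c^2)/(us^2)$. Then, w.h.p. and uniformly,

$$
\hat g_{ij}=\sqrt d\,\langle\boldsymbol v_i,\boldsymbol v_j\rangle+O(\log N/\sqrt N).\tag{7.1}
$$

### 7.2. Coupling of the large inner products

Condition on $\mu$ and on all $a_i,\chi_i$. Starting from independent standard normal $g_{ij}$, we construct independent uniform vectors $\boldsymbol v_j$ one after another.

Suppose that $\boldsymbol v_1,\dots,\boldsymbol v_{j-1}$ have been built from the $g_{ik}$ with $i<k<j$ and from auxiliary variables. Condition on them, and take a new standard normal vector $\boldsymbol z_0\in\mathbb R^d$. For $k=1,\dots,j-1$, put $A_k=\langle\boldsymbol z_{k-1},\boldsymbol v_k\rangle$, and let $I_k$ be the indicator of $\max(|A_k|,|g_{kj}|)\ge t_{kj}$. When $I_k=1$, exchange $A_k$ and $g_{kj}$:

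$$
\boldsymbol z_k=\boldsymbol z_{k-1}+I_k(g_{kj}-A_k)\boldsymbol v_k,\qquad g_k'=I_kA_k+(1-I_k)g_{kj}.
$$

Each step applies a reflection on a set that is invariant under that reflection. It is thus an involution preserving the standard normal law. Consequently $\boldsymbol z_{j-1},g'_1,\dots,g'_{j-1}$ are independent and standard normal. The vector $\boldsymbol v_j=\boldsymbol z_{j-1}/\|\boldsymbol z_{j-1}\|$ is uniform and independent of its predecessors.

For $i<j$, the construction gives

$$
\max(\langle\boldsymbol z_i,\boldsymbol v_i\rangle,t_{ij})=\max(g_{ij},t_{ij}).\tag{7.2}
$$

The later steps change this inner product by

$$
\langle\boldsymbol z_{j-1}-\boldsymbol z_i,\boldsymbol v_i\rangle=\sum_{i<k<j}I_kg_{kj}\langle\boldsymbol v_k,\boldsymbol v_i\rangle-\sum_{i<k<j}I_kg'_k\langle\boldsymbol v_k,\boldsymbol v_i\rangle.\tag{7.3}
$$

The terms of the first sum are conditionally symmetric, because $I_k$ depends on $g_{kj}$ only through $|g_{kj}|$. Now run the involutions backwards from $(\boldsymbol z_{j-1},g'_{j-1},\dots,g'_1)$. This reproduces the same indicators $I_k$. So the terms of the second sum are conditionally symmetric in reverse order.

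For conditionally symmetric terms $X_k$, the process $\exp(\lambda\sum X_k-\lambda^2\sum X_k^2/2)$ is a supermartingale, since $\cosh x\le e^{x^2/2}$. Hence

$$
\operatorname P\Bigl(\bigl|\textstyle\sum X_k\bigr|\ge x,\ \sum X_k^2\le v\Bigr)\le2e^{-x^2/(2v)}.
$$

If $I_k=1$, then $|g_{kj}|\ge t_{kj}$ or $|g_k'|\ge t_{kj}$. By Chernoff's bound, $\sum_kI_k\le B\log^2N$ w.o.p. Also, w.o.p., all $|g_{kj}|$, $|g'_k|$ and $\sqrt d\,|\langle\boldsymbol v_k,\boldsymbol v_i\rangle|$ $(k\ne i)$ are at most $\log N$. We may therefore take $v=B\log^6N/d$. So (7.3) is at most $2\log^4N\sqrt{B/d}$ in absolute value, w.o.p.

Finally, w.o.p.,

$$
\sqrt d\,\langle\boldsymbol v_i,\boldsymbol v_j\rangle=\langle\boldsymbol z_{j-1},\boldsymbol v_i\rangle+O(\log^2N/\sqrt d).
$$

Combining this with (7.1), (7.2) and a union bound over the pairs proves Theorem 2.2. ∎
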